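# A Depth Dichotomy for Decision-Making in Heterogeneous DAG CTLNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Attractor models identify a decision with the fixed point at which a neural circuit comes to rest. Combinatorial threshold-linear networks (CTLNs) built from directed acyclic graphs (DAGs) suit this picture: under uniform external input they always converge, and their attractors are the sinks of the graph. Evidence favoring one choice, however, arrives as non-uniform input. Does an acyclic circuit still reach a decision?

We show that the guarantee survives at depth one and fails at depth two, where the depth of a DAG is the length of its longest path. Both statements hold throughout the standard range of CTLN parameters. In Section 2, we prove that at depth at most one every trajectory converges to a fixed point, for every positive input. In Sections 3 and 4, we prove that at depth two any continuous self-map of a cube can be uniformly approximated, through an affine readout, by a return map on a trapping region. The DAG depends on the map and the tolerance and may be large, but the two synaptic weights are fixed in advance and the input can be arbitrarily close to uniform. In Section 5, we obtain return maps of arbitrarily large entropy, and arbitrarily many dynamic attractors, in networks whose stable fixed points are still exactly the sinks.

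# 1 Introduction

A circuit that makes decisions must eventually stop deliberating. Only then does it make sense to ask which choices it favors. Sadiq [1] models the choices as the attractors of a network and the biases as their basins. He works mainly with networks built from DAGs, because for these networks the attractors are known in advance and only the basins remain to be found.

This knowledge depends on every neuron receiving the same external input. In Chapter 7 of [1] that assumption is dropped. The linear systems composing the network can still be analyzed, but the description of the attractors is lost, and the dissertation asks what theory can replace it. The case matters because differences in input are how such a circuit would receive evidence.

**Question:** Which acyclic circuits reach a decision whatever their input, and what can the others do instead?

## 1.1 Heterogeneous DAG CTLNs

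A threshold-linear network (TLN) on $n$ neurons is the system

$$\dot x_i=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta_i\Big]_+,\qquad x(0)\ge0. \tag{1}$$

We write $z^+=[z]_+=\max(z,0)$ and $z^-=\max(-z,0)$. Given a directed graph $G$, set $W_{ii}=0$, set $W_{ij}=-1+\varepsilon$ if $j\to i$, and set $W_{ij}=-1-\delta$ otherwise. We always take the parameters in the standard, or *legal*, range

$$\delta>0,\qquad 0<\varepsilon<\frac{\delta}{1+\delta}.$$

The network is a CTLN when all $\theta_i$ are equal and positive. Following [1], it is a *heterogeneous CTLN* (hCTLN) when $\vec\theta$ is any positive vector. The *depth* of a DAG is the number of edges in its longest directed path.

Throughout, $a=1+\delta$ and $c=\varepsilon+\delta$, so that $0<c<a$. If $A_{ij}$ is the indicator of $j\to i$, then

$$W=aI+cA-a\mathbf 1\mathbf 1^T. \tag{2}$$

A DAG hCTLN therefore consists of self-excitation, feedforward excitation, and one inhibitory signal shared by all neurons. All feedback between distinct neurons passes through this one scalar.

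## 1.2 Earlier Work

Under uniform input, the stable fixed points of a DAG CTLN are supported on its sinks [3], and Lienkaemper proved that every trajectory converges to a fixed point [2, Theorem 10.2]. Her dissertation also treats certain other competitive TLNs, including some near CTLNs [2, Section 10.5]. For arbitrary input, the classical convergence theorem for multistable TLNs assumes that $W$ is symmetric [5]. A DAG with an edge never has this property.

In the other direction, general competitive systems [7] and recurrent networks with freely chosen weights [8] can reproduce arbitrary dynamics. So can suitable fixed circuits equipped with a freely chosen nonlinear feedback function [9]. The matrices in (2) offer none of this freedom: their feedback is linear, inhibitory, and the same for every neuron.

Several ideas below have precedents. Comparing an extreme competitor with a common level of inhibition goes back to Grossberg [6]. Sharing one channel over time among many variables is used in delay-based reservoir computing [10]. Our limit model is a form of best-response dynamics [11]. Our planar oscillator belongs to a well-studied class [12, 13], and the quadratics used to compute its multiplier appear in [13].

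## 1.3 Summary of Results

Our first theorem says that circuits of depth one always come to rest.

**Theorem 1.** *Let $G$ be a DAG of depth at most one, let $\varepsilon,\delta$ be legal, and let $\vec\theta>0$. Then every trajectory of the hCTLN converges to a fixed point.*

*For $\vec\theta$ outside a finite union of hyperplanes, the stable fixed points are the points $\theta_ie_i$ such that $\theta_j<|W_{ji}|\theta_i$ for all $j\ne i$. Their basins cover the nonnegative orthant up to a set of measure zero.*

To state what happens at depth two, we need a notion of simulation.

**Definition 1.** Let $F:[0,1]^d\to[0,1]^d$ be continuous. An hCTLN **$\eta$-simulates** $F$ if there are a hyperplane $\Sigma$, a compact set $K\subset\Sigma\cap\mathbb R^n_{\ge0}$, and an affine map $\pi:K\to[0,1]^d$ with the following properties.

1. The vector field is transverse to $\Sigma$ on $K$. Every trajectory starting in $K$ returns to $K$, and the first-return map $\mathcal P$ sends $K$ into its interior relative to $\Sigma\cap\mathbb R^n_{\ge0}$.
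2. $\|\pi(\mathcal Px)-F(\pi x)\|_\infty<\eta$ for all $x\in K$.
3. The map $\pi$ has a continuous right inverse $\iota:[0,1]^d\to K$.

By transversality and compactness, $\mathcal P$ is continuous and all three properties persist under small changes of $\vec\theta$.

**Theorem 2.** *Fix legal $\varepsilon,\delta$. For every continuous $F:[0,1]^d\to[0,1]^d$ and every $\eta>0$, there are a DAG of depth two and an input with $\max_i|\theta_i-1|<\eta$ whose hCTLN $\eta$-simulates $F$.*

The DAG depends on $F$ and $\eta$. Theorem 2 thus shows that Lienkaemper's convergence theorem has no tolerance for heterogeneity that is uniform in the size of the graph. It makes no claim about small perturbations of the input on one fixed graph.

### Major Original Contributions

- Section 2 proves Theorem 1. The main step is a sign-preservation property of the velocities (Lemma 2). Corollary 1 then characterizes the DAGs that converge for all legal parameters and all inputs.
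- Section 3 shows, in a limit model, how one inhibitory signal can update many stored numbers in turn (Proposition 3).
- Section 4 realizes this model in a finite DAG and proves Theorem 2. This includes stability against differences between neurons of the same population.
- Section 5 derives chaotic dynamics and arbitrarily many dynamic attractors (Corollary 2).

# 2 Depth One: Convergence for Every Input

## 2.1 The Level of Inhibition

We work with the input currents $y=Wx+\vec\theta$, and we call neuron $i$ *on* when $y_i>0$. From (1) we have $\dot y=-y+\vec\theta+Wy^+$. By (2), this reads

$$\dot y_i=\theta_i-y_i+ay_i^++c\sum_{j\to i}y_j^+-\Lambda,\qquad \Lambda:=a\sum_jy_j^+. \tag{3}$$

Since $W\le0$, we have $0\le x_i(t)\le\max(x_i(0),\theta_i)$. Hence $y$, $\Lambda$ and $w:=\dot y$ are bounded and Lipschitz on $[0,\infty)$.

**Lemma 1.** *Let $G$ be any DAG. If $\Lambda(t)$ converges, then $x(t)$ converges to a fixed point.*

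*Proof.* We induct along a topological ordering. If the currents of all in-neighbors of $i$ converge, then $\dot y_i=-y_i+ay_i^++g(t)$, where $g(t)$ has a limit $g_\infty$. The function $-z+az^++g_\infty$ has at most two zeros. Any other level $z$ can eventually be crossed by $y_i$ in only one direction, so $\liminf y_i=\limsup y_i$.

Thus $y$ converges to some $y_\infty$. Since $\dot x=-x+y^+$, we get $x\to y_\infty^+$, and this limit is a fixed point. ∎

## 2.2 Convergence of the Inhibition

Now suppose that $G$ has depth at most one. Let $\mathcal S$ be the set of sources, including isolated vertices. Every edge begins in $\mathcal S$. Let $\chi_i$ be the indicator of $y_i>0$, and define

$$\Psi=\sum_{i\notin\mathcal S}\chi_iw_i+\sum_{j\in\mathcal S}\chi_jw_j^+,\qquad V=\sum_{j\in\mathcal S}\chi_jw_j^-.$$

So $V$ measures how quickly the active sources are falling. Almost everywhere,

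$$\dot\Lambda=a(\Psi-V). \tag{4}$$

**Lemma 2.** *If $\Psi(t_0)\ge0$, then $\Psi(t)\ge0$ for all $t\ge t_0$.*

*Proof.* At almost every time when neuron $i$ is on, (3) and (4) give

$$\dot w_i=\delta w_i+c\sum_{j\to i}\chi_jw_j-\dot\Lambda\ \ge\ \delta w_i-cV-a(\Psi-V)\ \ge\ \delta w_i-a\Psi. \tag{5}$$

The first inequality holds because every in-neighbor of $i$ is a source. The second holds because $c\le a$.

The function $\Psi$ may jump when a neuron crosses its threshold. To account for this, take a smooth nondecreasing function $\varphi_\rho$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\rho,\infty)$. Almost everywhere,

$$\frac d{dt}\big(\varphi_\rho(y_i)w_i\big)\ge\varphi_\rho(y_i)\dot w_i,\qquad \frac d{dt}\big(\varphi_\rho(y_i)w_i^+\big)\ge\varphi_\rho(y_i)\mathbf 1_{\{w_i>0\}}\dot w_i,$$

because the omitted terms are $\varphi_\rho'(y_i)w_i^2$ and $\varphi_\rho'(y_i)(w_i^+)^2$.

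Let $J(t)$ consist of the non-sources that are on and the sources that are on with $w_j>0$. Then $\Psi=\sum_{i\in J}w_i$. Integrating the inequalities above, letting $\rho\to0$, and applying (5), we obtain

$$\Psi(t_2)-\Psi(t_1)\ge\int_{t_1}^{t_2}\sum_{i\in J}\dot w_i\,dt\ge\int_{t_1}^{t_2}(\delta-a|J|)\Psi\,dt$$

for all $t_1<t_2$. It follows that $\Psi(t)\exp\big(-\int_0^t(\delta-a|J|)\big)$ is nondecreasing. ∎

Once $\Psi\ge0$, the inhibition can fall only while some active source is falling. This is enough to rule out oscillation.

**Proposition 1.** *If $G$ has depth at most one, then $\Lambda(t)$ converges.*

*Proof.* If $\Psi<0$ at all times, then $\Lambda$ is decreasing by (4). So by Lemma 2 we may assume that $\Psi\ge0$ throughout.

Let $\mathcal S'$ be the set of sources that are on at arbitrarily late times. After shifting time, the other sources are never on. Define

$$b_j=\theta_j+\delta y_j^+,\qquad b=\min_{j\in\mathcal S'}b_j,$$

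with $b=+\infty$ if $\mathcal S'$ is empty. A source that is on has $w_j=b_j-\Lambda$. Hence $V=0$ wherever $\Lambda\le b$, and $\dot\Lambda\ge0$ almost everywhere on that set. If $\Lambda<b$ at all times, then $\Lambda$ is monotone and we are done. Otherwise, shift time again so that $\Lambda(0)\ge b(0)$.

At almost every time, every $j$ attaining the minimum satisfies

$$\dot b=\dot b_j=\delta\chi_j(b-\Lambda). \tag{6}$$

Therefore $\frac d{dt}(b-\Lambda)^+\le\delta(b-\Lambda)^+$, and Gronwall's inequality gives $\Lambda\ge b$ for all $t\ge0$. By (6), $b$ is now nonincreasing. Call its limit $b_\infty$, and note that $\Lambda\ge b_\infty$.

We claim that at late times every minimizer is on. A source with $\theta_j>b_\infty$ eventually stops being a minimizer, since $b_j\ge\theta_j$. A source with $\theta_j\le b_\infty$ satisfies $\frac d{dt}y_j^+\le\delta y_j^+$. If it were ever off it would stay off, which is impossible for $j\in\mathcal S'$. This proves the claim.

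So eventually $\dot b=\delta(b-\Lambda)$ almost everywhere. The function $\Lambda-b$ is then nonnegative, Lipschitz and integrable, so it tends to zero. Hence $\Lambda\to b_\infty$. ∎

**Remark 1.** The same proof applies when each edge has its own excitatory strength $c_{ij}\in[0,a]$ in place of $c$.

## 2.3 The Attractors

Call $\vec\theta$ *generic* if, at every fixed point, all $y_i$ are nonzero and $I-W|_\sigma$ is invertible on the support $\sigma$.

Non-generic inputs lie in finitely many hyperplanes. Indeed, at a fixed point the set $\sigma=\{i:y_i\ge0\}$ satisfies $(I-W|_\sigma)x_\sigma=\vec\theta_\sigma$. If the matrix is singular or an entry of $x_\sigma$ vanishes, then $\vec\theta_\sigma$ lies in one of finitely many proper subspaces.

The instability argument in the next proof is the one used for oriented graphs in [4].

**Proposition 2.** *Let $G$ be any DAG and let $\vec\theta$ be generic. The stable fixed points are the points $\theta_ie_i$ with $\theta_j<|W_{ji}|\theta_i$ for all $j\ne i$. The initial conditions converging to any other fixed point form a set of measure zero.*

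*Proof.* There are finitely many fixed points, and the system is affine near each of them. Those supported on one neuron are the ones listed, and all of their eigenvalues equal $-1$.

Suppose that the support $\sigma$ has at least two elements. For $i\ne j$ we have $W_{ij}W_{ji}\ge(1-\varepsilon)(1+\delta)>1$. So every $2\times2$ principal minor of $(-I+W)|_\sigma$ is negative, and its monic characteristic polynomial has a negative coefficient. It therefore has an eigenvalue with positive real part.

A trajectory converging to this fixed point must eventually lie in a fixed proper affine subspace. The time-$t$ maps of (1) are bi-Lipschitz, so the initial conditions of such trajectories form a null set. ∎

*Proof of Theorem 1.* Combine Lemma 1, Proposition 1 and Proposition 2. ∎

**Corollary 1.** *A DAG has only convergent trajectories, for all legal parameters and all positive inputs, if and only if its depth is at most one.*

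*Proof.* One direction is Theorem 1. For the other, suppose that $G$ contains a path $1\to2\to3$. Take $\varepsilon=1/4$, $\delta=1/2$, $\theta_1=1$, $\theta_2=0.8$, and $\theta_i=0.64$ for all $i\ge3$. Then

$$\theta_2>\tfrac34\theta_1,\qquad\theta_3>\tfrac34\theta_2,\qquad\theta_1>\tfrac32\theta_i\quad(i\ge3).$$

By Proposition 2, a nearby generic input has no stable fixed point, and almost every trajectory fails to converge. ∎

This example uses particular parameters and removes the stable fixed points by making the input far from uniform. Theorem 2 needs neither device.

# 3 Depth Two: Computing with One Inhibitory Signal

The construction uses two single neurons and a number of large populations, which we call *pools*. A large pool responds so strongly to its input that it holds the inhibition close to the level at which it is barely on. As a result, only the most strongly driven pools fire.

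The two single neurons form a pacemaker that makes the pools take turns. During its turn, a pool stores a number by firing until a downstream pool takes over. Every pool must also be off for most of each cycle, since otherwise self-excitation would pull its neurons apart.

In this section we analyze a limit model of the mechanism. Section 4 derives that model from (1).

## 3.1 The Pacemaker

For a given function $\ell(u,v)$, consider the planar system

$$\dot u=-u+[1+au-\ell]_+,\qquad\dot v=-v+[av+cu-\ell]_+. \tag{7}$$

We will use Liouville's formula for continuous piecewise affine planar fields. If a periodic orbit spends zero time on the switching lines, then its return map is differentiable at the orbit. The derivative, called the *multiplier*, is the exponential of the integral of the divergence over one period. The usual proof applies, because difference quotients solve linear equations whose bounded coefficients converge almost everywhere to the Jacobian along the orbit.

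**Lemma 3.** *For $\ell=cv$, system (7) has a periodic orbit $\Gamma$ in the open positive quadrant. It crosses the line $1+au=cv$ transversally and has multiplier $M_\Gamma<1$. On $\Gamma$, the minimum of $v$ and the maximum of $u-v$ are each attained at exactly one point. These two points are distinct, and $\dot u>0$ at both.*

*Proof.* **Step 1: Existence.** In the nonnegative quadrant, $\dot v=cu-\varepsilon v$. Put $y=1+au-cv$. On the sides $y>0$ and $y<0$, the Jacobian has trace $\kappa_\pm$ and determinant $D_\pm$, where

$$\kappa_+=\delta-\varepsilon>0,\quad D_+=c^2-\varepsilon\delta,\qquad\kappa_-=-(1+\varepsilon),\quad D_-=\varepsilon.$$

On the respective sides,

$$\ddot y-\kappa_\pm\dot y+D_\pm y=\varepsilon. \tag{8}$$

The only equilibrium in the quadrant has $u=y=\varepsilon/D_+$. It is an unstable focus, because $\kappa_+^2-4D_+=-3c^2$.

By (8), a nonconstant orbit cannot remain on either side forever. On the line $y=0$,

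$$\dot y=\varepsilon-\big(a(1-\varepsilon)+c^2\big)u. \tag{9}$$

So the orbit enters $y>0$ through a bounded segment, and it leaves within one turn of the spiral. While $y\le0$, the coordinate $u$ does not increase. Thus $u$ is bounded, and hence so is $v$. The Poincaré–Bendixson theorem gives a periodic orbit $\Gamma$.

Neither coordinate vanishes identically on $\Gamma$, and we have $\dot u\ge-u$ and $\dot v\ge-v$. So both coordinates are positive on $\Gamma$. An orbit through a point with $y=\dot y=0$ spirals into the focus in backward time, so $\Gamma$ crosses $y=0$ transversally. A periodic orbit meets a transversal segment at most once. Therefore $\Gamma$ consists of one arc on each side, with durations $t_+$ and $t_-$.

**Step 2: Stability.** Suppose that $\Gamma$ enters $y>0$ with $\dot y=\varepsilon\sigma_0$ and leaves with $\dot y=-\varepsilon\sigma_1$. Then $\sigma_1>0$, and (9) gives $0<\sigma_0<1$.

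Along a solution of (8), the quantity $D\dot y^2-\kappa\dot y(Dy-\varepsilon)+(Dy-\varepsilon)^2$ is a constant multiple of $e^{\kappa t}$. Writing $H_\pm(\sigma)=D_\pm\sigma^2+\kappa_\pm\sigma+1$, we get

$$e^{\kappa_+t_+}=\frac{H_+(-\sigma_1)}{H_+(\sigma_0)},\qquad e^{\kappa_-t_-}=\frac{H_-(\sigma_0)}{H_-(-\sigma_1)}. \tag{10}$$

Both denominators are positive, and $M_\Gamma$ is the product of these two fractions.

On the arc $y<0$, the function $\psi=e^{-\kappa_-t/2}y$ vanishes at both ends and satisfies

$$\ddot\psi+(D_--\kappa_-^2/4)\psi=\varepsilon e^{-\kappa_-t/2}.$$

Multiplying by $2\dot\psi$ and integrating by parts gives

$$\dot\psi(t_-)^2-\dot\psi(0)^2=\varepsilon\kappa_-\int_0^{t_-}e^{-\kappa_-t/2}\psi\,dt>0.$$

So $\sigma_0^2>\sigma_1^2e^{\kappa_-t_-}$. By (10), this is equivalent to $(1+\varepsilon)\sigma_0\sigma_1>\sigma_1-\sigma_0$. Now expand:

$$\begin{aligned}&\frac{H_+(\sigma_0)H_-(-\sigma_1)-H_+(-\sigma_1)H_-(\sigma_0)}{\sigma_0+\sigma_1}\\&\qquad=D_+\big[(1+\varepsilon)\sigma_0\sigma_1-(\sigma_1-\sigma_0)\big]+\varepsilon\kappa_+\sigma_0\sigma_1+\varepsilon\sigma_1+(a-\varepsilon\sigma_0).\end{aligned}$$

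Every term on the right is positive. Hence $M_\Gamma<1$.

**Step 3: The extreme points.** At a minimum of $v$, we have $\dot v=0$ and $\ddot v=c\dot u\ne0$, so $\dot u>0$. The set $\{\dot v=0,\ \dot u>0\}$ is the part of the line $cu=\varepsilon v$ with $u<\varepsilon/D_+$. It is a transversal segment, so $\Gamma$ meets it once.

At a maximum of $u-v$, we have $\dot u=\dot v\ne0$. Near this point, $\ddot u-\ddot v$ is close to $-c\dot u$ where $y>0$ and close to $-a\dot u$ where $y<0$. This forces $\dot u>0$. The set $\{\dot u=\dot v>0\}$ is an interval of the line $1+\delta u-cv=cu-\varepsilon v$. It is transversal because $\ddot u-\ddot v<0$ on it, so $\Gamma$ meets it once. The two points differ because $\dot v$ vanishes only at the first. ∎

We next open a short window at each extreme point. From now on,

$$\ell=\max(\ell_{\rm hold},\ell_{\rm comp},\ell_{\rm clock}),\qquad\ell_{\rm hold}=cv,\quad\ell_{\rm comp}=cu-\lambda_1,\quad\ell_{\rm clock}=\lambda_2.$$

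**Lemma 4.** *The constants $\lambda_1,\lambda_2$ can be chosen so that (7) has a positive periodic solution with minimal period $T$, multiplier less than one, and $\dot u(0)>0$, for which the following holds. The sets*

$$I_{\rm comp}=\{t\in[0,T]:\ell_{\rm comp}=\ell\},\qquad I_{\rm clock}=\{t\in[0,T]:\ell_{\rm clock}=\ell\}$$

*are disjoint closed intervals in $(0,T)$, occurring in that order. Each has positive length less than $T/(4a)$, and $\ell_{\rm hold}<\ell$ in their interiors.*

*Proof.* Set $\lambda_1=\max_\Gamma c(u-v)-\rho$ and $\lambda_2=\min_\Gamma cv+\rho$, and let $\rho\downarrow0$. Choose a transversal to $\Gamma$, with a coordinate $s$ that vanishes on $\Gamma$.

A solution of the system in Lemma 3 starting at $|s|\le\rho$ stays within $O(\rho)$ of $\Gamma$ over bounded times. Along it, $\ell-cv$ is $O(\rho)$. Because the extreme points are unique, $\ell-cv$ vanishes outside a set of times of measure $o(1)$. By Gronwall's inequality, replacing $cv$ with $\ell$ changes this solution by $o(\rho)$.

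The new return map is therefore $M_\Gamma s+o(\rho)$, uniformly for $|s|\le\rho$. It has a fixed point of size $o(\rho)$, which gives a periodic orbit within $o(\rho)$ of $\Gamma$.

On this orbit, each of $\ell_{\rm clock}$ and $\ell_{\rm comp}$ exceeds $\ell_{\rm hold}$ somewhere. The sets $\{\ell_{\rm clock}\ge\ell_{\rm hold}\}$ and $\{\ell_{\rm comp}\ge\ell_{\rm hold}\}$ shrink to the two extreme points, near which both brackets in (7) are positive. Near the first point, $\ddot v=c\dot u+O(|\dot v|)>0$ almost everywhere. Near the second, $\ddot u-\ddot v=\delta(\dot u-\dot v)-c\dot u<0$. So the two sets are intervals, with strict inequality in their interiors.

The integral of the divergence tends to its value on $\Gamma$, so the multiplier is less than one for small $\rho$. Finally, place the time origin shortly before $I_{\rm comp}$. ∎

Fix this solution, and let $(u_0,v_0)$ be its value at time zero. Let $Z_*$ be the $T$-periodic solution of $\dot Z=-Z+\mathbf 1_{I_{\rm clock}}$. Put

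$$Z_0=Z_*(0)\in(0,1),\qquad\beta=e^{-T},\qquad\beta'=\frac{1+\beta}2,\qquad\bar s=\frac{2e^{2T}}{Z_0}.$$

These constants depend only on $\varepsilon$ and $\delta$.

## 3.2 The Limit Model

Each pool $k$ has an activity $X_k$ and one of three types: hold, comp, or clock. We write $\ell_k$ for the level function of its type. The pool also has an affine *score*

$$B_k(X)=B_k(0)+\sum_lw_{kl}X_l,\qquad w_{kl}\ge0.$$

**Definition 2.** Pool $k$ **leads** if $\ell_k(u,v)=\ell(u,v)$ and $B_k$ is maximal among the scores of pools of its type. A **limit trajectory** is a Lipschitz curve $(u,v,X)$ such that $(u,v)$ solves (7), $X\ge0$, $\sum_kX_k=1$, and almost everywhere

$$\dot X_k=-X_k+r_k,\qquad r_k\ge0,\qquad r_k=0\text{ unless }k\text{ leads}.$$

In particular $\sum_kr_k=1$, so a pool that leads alone has $r_k=1$. We will not need uniqueness of limit trajectories.

Now fix $F$ and $\eta$. We design the pools in two steps.

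**Step 1: Write $F$ using only decreasing operations.** Differences of convex piecewise affine functions form a vector lattice containing the affine functions. By the Stone–Weierstrass theorem, they are dense in the continuous functions on the cube. So we can choose $\hat F=f-g$ with

$$\|\hat F-F\|_\infty<\eta/2,\qquad\hat F([0,1]^d)\subset(0,1)^d,$$

where every $f_i$ and $g_i$ is a maximum of finitely many affine functions. Adding a common linear function to $f_i$ and $g_i$ makes all slopes nonnegative.

Let $M\ge2$ bound every $|g_i|$ and $|\hat F_i|$ on $[-1,2]^d$. Choose $\gamma>0$ such that

$$\beta(1+\gamma M)<\beta'<1-\gamma M. \tag{11}$$

Choose points $s_0<\dots<s_{3d+1}$, with equal spacing $2h$, in the interior of the range of $1/Z_*$ on $I_{\rm comp}$. Take $h$ small enough that $Z_0(1+dh)<1$.

We store a number $z$ as $\operatorname{enc}(z)=\frac h2(1+\gamma z)$, and we write $\operatorname{dec}$ for the inverse function. For $Y\in\mathbb R^{3d}$ and $1\le i\le d$, put $z_i(Y)=\operatorname{dec}(Y_{2d+i}/\beta)$ and define the *targets*

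$$\begin{aligned}\Phi_i(Y)&=\operatorname{enc}\big(-g_i(z(Y))\big),\\ \Phi_{d+i}(Y)&=\operatorname{enc}\big(-\operatorname{dec}(Y_i)-f_i(z(Y))\big),\\ \Phi_{2d+i}(Y)&=\operatorname{enc}\big(-\operatorname{dec}(Y_{d+i})\big).\end{aligned}$$

Suppose that $z(Y)=z$ initially, and that we replace $Y_k$ by $\Phi_k(Y)$ for $k=1,\dots,3d$ in order. The result is

$$Y_i=\operatorname{enc}(-g_i(z)),\qquad Y_{d+i}=\operatorname{enc}(-\hat F_i(z)),\qquad Y_{2d+i}=\operatorname{enc}(\hat F_i(z)). \tag{12}$$

Moreover, each target is a finite minimum of the form

$$\Phi_k(Y)=\min_j\Big(\nu_{kj}-\sum_{l\ne k}\omega_{kjl}Y_l\Big),\qquad\omega_{kjl}\ge0.$$

**Step 2: Choose the pools.** Fix an integer $J>8a\bar s/T$. We write $Z$ for the activity of the clock pool, and $X_0,\dots,X_{3d+1}$ for the activities of the registers.

| Pool | Type | Score |
|---|---|---|
| The clock | clock | $0$ |
| A holding pool for each $\zeta\in\{0,\frac1J,\dots,1\}$ | hold | $2\zeta Z-\zeta^2$ |
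| Register $k$, for $0\le k\le3d+1$ | comp | $B_k=2s_k+(\bar s^2-s_k^2)Z$ |
| A comparator for each term $j$ of each $\Phi_k$ | comp | $B_{kj}=B_k+\mu\big(X_k+\sum_{l\ne k}\omega_{kjl}X_l-\nu_{kj}Z\big)$ |

Here $\mu>0$ is chosen so small that every coefficient of $Z$ is nonnegative and

$$\mu|Y_k-\Phi_k(Y)|<2h^2\quad\text{for }1\le k\le3d\text{ and }Y\in[0,\bar s]^{3d}. \tag{13}$$

In the variables $s=1/Z$ and $Y_k=X_k/Z$, the scores satisfy

$$\frac{B_k}Z=\bar s^2+s^2-(s-s_k)^2,\qquad\max_j\frac{B_{kj}}Z=\frac{B_k}Z+\mu\big(Y_k-\Phi_k(Y)\big). \tag{14}$$

Thus the clock selects a register, and the comparators stop that register when it reaches its target.

## 3.3 One Cycle

Define the readout by $\pi_i=\operatorname{dec}\big(X_{2d+i}/(\beta Z_0)\big)$. We consider states with $u=u_0$ and

$$|v-v_0|\le\rho_1,\qquad|Z-Z_0|\le\rho_2,\qquad X_k\le\tfrac12\beta'hZ\ \ (1\le k\le2d),\qquad0\le\pi_i\le1\ \ (1\le i\le d). \tag{15}$$

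**Proposition 3.** *There are $\rho_1,\rho_2>0$ such that every limit trajectory on $[0,2T]$ starting from such a state has the following properties.*

1. *The pair $(u,v)$ first returns to the segment $\{u=u_0,\ |v-v_0|\le\rho_1\}$ at a time $\tau\in(T/2,2T)$, and $\dot u>0$ at times $0$ and $\tau$.*
2. *At time $\tau$, all inequalities in (15) are strict and $\|\pi(\tau)-F(\pi(0))\|_\infty<\eta$.*
3. *During $[0,\tau]$, each pool leads for a total time less than $T/(2a)$.*

*Proof.* We choose $\rho_2\le Z_0/2$ small, and then choose $\rho_1$ small in terms of $\rho_2$. All estimates are uniform over the trajectories in question. Since $\dot Z\ge-Z$, we have $s\le\bar s$ and $0\le Y_k\le\bar s$ on $[0,2T]$.

**The pacemaker and the clock.** Lemma 4 gives property 1 and $|v(\tau)-v_0|<\rho_1$. It also gives $\tau\to T$ as $\rho_1\to0$.

Enlarge $I_{\rm comp}$ and $I_{\rm clock}$ slightly to disjoint intervals $I'_{\rm comp}$ and $I'_{\rm clock}$ in $(0,T)$, still shorter than $T/(4a)$. For small $\rho_1$, pools of these two types can lead during $[0,\tau]$ only in the corresponding enlarged interval.

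As $\rho_1\to0$, the rate of the clock pool tends to $\mathbf 1_{I_{\rm clock}}$ in $L^1$. Therefore

$$Z(\tau)-Z_0=\beta\big(Z(0)-Z_0\big)+o(1),$$

and so $|Z(\tau)-Z_0|<\rho_2$.

**The registers.** Before $I'_{\rm clock}$ begins, $Z=Z(0)e^{-t}$. On this interval $s$ is increasing and

$$\frac{dY_k}{ds}=r_k.$$

For small $\rho_1,\rho_2$, the variable $s$ sweeps through all of $[s_0,s_{3d+1}]$ while only pools of type comp lead.

Fix $1\le k\le3d$. By (14), register $k$ can lead only in its *slot* $|s-s_k|\le h$. The other entries of $Y$ are constant during this slot, so $\Phi_k(Y)$ is constant too. Suppose that $Y_k\le\Phi_k(Y)<h$ when the slot begins.

Register $k$ cannot lead while $Y_k>\Phi_k(Y)$, so it never passes its target. When $|s-s_k|\le h/2$, every other register trails it by at least $2h^2$ in (14). By (13), the comparators of those registers trail it as well. On this middle interval, then, register $k$ leads alone whenever $Y_k<\Phi_k(Y)$, and in that case $dY_k/ds=1$. The middle interval has length $h$, so $Y_k=\Phi_k(Y)$ when the slot ends.

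We now check the supposition. As $\rho_2\to0$, the vector $z=z(Y(0))$ approaches $\pi(0)$, so we may assume that $z\in[-1,2]^d$. By (11) and (15), all $Y_k(0)$ are at most $\beta'h/2$ for small $\rho_2$. By (11) again, every value in (12) lies in $(\beta'h/2,h)$. Induction on $k$ shows that the supposition holds in each slot. So the sweep produces the values in (12), which we denote by $Y_k^{\rm new}$.

After its slot, each register decays freely. Hence

$$X_k(\tau)=Z(0)e^{-\tau}Y_k^{\rm new}.$$

As $\rho_1,\rho_2\to0$, we have $Z(0)e^{-\tau}\to\beta Z_0$ and $Z(\tau)\to Z_0$. The first inequality in (11) now gives $X_k(\tau)<\beta'hZ(\tau)/2$. Also, $\pi(\tau)-\hat F(\pi(0))\to0$. The choice of $\hat F$ gives the rest of property 2.

**The leading times.** Pools of type comp or clock lead for less than $T/(4a)$. A holding pool has score $Z^2-(Z-\zeta)^2$, so it can lead only when $|Z-\zeta|\le1/(2J)$. On each of the two components of $[0,\tau]\setminus I'_{\rm clock}$, we have $\dot Z\le-1/\bar s$. The total leading time of a holding pool is therefore at most $T/(4a)+2\bar s/J<T/(2a)$. ∎

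# 4 From the Limit Model to a DAG

## 4.1 The Graph and Its Input

Let $N$ be a large integer. The graph $G_N$ has two neurons $p,q$ and a set of $N^3$ neurons for each pool. Its edges are as follows.

- There is an edge $p\to q$.
- Neuron $p$ sends an edge to every neuron of type comp.
- Neuron $q$ sends an edge to every neuron of type hold.
- Every neuron of pool $k$ receives an edge from each of the first $\lfloor aNw_{kl}/c\rfloor$ neurons of pool $l$.

All edges point forward through the three layers

$$\{p,\ \text{clock}\},\qquad\{q,\ \text{registers}\},\qquad\{\text{holding pools},\ \text{comparators}\}.$$

So $G_N$ is a DAG of depth two. We give it the input

$$\theta_p=1+\frac1N,\qquad\theta_q=1,\qquad\theta_i=1+\frac{\ell_k(0,0)}N+\frac{B_k(0)}{N^2}\quad\text{for }i\text{ in pool }k.$$

This input is within $O(1/N)$ of uniform.

Rescale the firing rates by setting $u=Nx_p$, $v=Nx_q$, and $\xi_i=aN^3x_i$ for pool neurons. Let $X_k$ be the mean of $\xi_i$ over pool $k$. Define

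$$L=N\Big(a\sum_jx_j-1\Big)=a(u+v)+N\Big(\sum_kX_k-1\Big). \tag{16}$$

Also define

$$B_k^N=B_k(0)+\frac c{aN}\sum_j\xi_j,\qquad E_k=aN^2\Big(\ell_k(u,v)+\frac{B_k^N}N-L\Big),\qquad E=\max_kE_k,$$

where the sum in $B_k^N$ runs over the pool neurons that send edges to pool $k$.

Substituting into (1) and (2), we find that $(u,v)$ satisfies (7) with $L$ in place of $\ell$. For $i$ in pool $k$,

$$\dot\xi_i=-\xi_i+[E_k+a\xi_i]_+. \tag{17}$$

These equations are exact.

Let $\Delta$ be the largest value of $|\xi_i-\xi_j|$ for two neurons in the same pool. Let $\chi_k(t)$ indicate that some neuron of pool $k$ is on. For $i,j$ in pool $k$, equation (17) gives, almost everywhere,

$$\frac d{dt}|\xi_i-\xi_j|\le(-1+a\chi_k)|\xi_i-\xi_j|. \tag{18}$$

Take $\Sigma=\{u=u_0\}$. Let $K_N$ be the compact set of nonnegative states in $\Sigma$ that satisfy (15) together with

$$\xi_i\le2\ \text{ for all pool neurons},\qquad-2a\le E\le2,\qquad\Delta\le1/N. \tag{19}$$

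## 4.2 Passing to the Limit

**Lemma 5.** *For large $N$, every trajectory starting in $K_N$ satisfies $\xi_i<2$ and $-2a<E<2$ for $0<t\le2T$.*

*Any sequence of such trajectories with $N\to\infty$ has a subsequence along which $(u,v,X)$ converges uniformly on $[0,2T]$ to a limit trajectory, with $(u,v)$ converging in $C^1$. If pool $k$ never leads on a compact set of times in the limit, then all of its neurons are off on that set for large $N$ in the subsequence.*

*Proof.* By (18), $\Delta=O(1/N)$ on $[0,2T]$. Consider an initial interval of $[0,2T]$, possibly a single point, on which $\xi_i\le2$ and $-2a\le E\le2$. On this interval,

$$B_k^N=B_k(X)+O(1/N),\qquad L=\ell(u,v)+O(1/N). \tag{20}$$

All implied constants are independent of $N$, the interval, and the initial state.

By Gronwall's inequality, $u$ and $v$ are bounded, and so are $L$, $\dot u$ and $\dot v$. Equation (16) then gives $\sum_kX_k=1+O(1/N)$. Hence $\xi_i\le1+O(1/N)<2$.

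The brackets in (17) are at most $2+2a$, so $\dot\xi_i$ and $\dot B_k^N$ are bounded. Let $R$ be the sum, over all pools, of the mean value of the bracket in that pool. Differentiating (16) gives $\dot L=N(R-1)+O(1)$. Therefore

$$\dot E_k=aN^3\big(1-R+O(1/N)\big)\quad\text{for every }k.$$

If $E=2$, then $R\ge2$ and every $E_k$ is strictly decreasing. If $E=-2a$, then $R=0$ and every $E_k$ is strictly increasing. So the assumed bounds continue to hold up to time $2T$, and they are strict for $t>0$.

The curves $(u,v,X)$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. By (20), the pair $(u,v)$ converges in $C^1$ to a solution of (7). The limit satisfies $X\ge0$, $\sum_kX_k=1$, and $\dot X_k+X_k\ge0$ almost everywhere.

Suppose that pool $k$ does not lead at time $t$ in the limit. Then either $\ell_k<\ell$, or $B_k<B_l$ for some pool $l$ of the same type. In both cases $E_k-E\to-\infty$, uniformly on a neighborhood of $t$. By (17), the whole pool is off on that neighborhood for large $N$, and so $\dot X_k=-X_k$ there in the limit. This verifies Definition 2. The last assertion follows by compactness. ∎

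## 4.3 Proof of Theorem 2

We claim that for all large $N$, the set $K_N$ satisfies properties 1 and 2 of Definition 1. If not, choose an initial state at which one of them fails, for each of infinitely many $N$. Pass to a subsequence as in Lemma 5. The limit trajectory starts with $u=u_0$ and satisfies (15), so Proposition 3 applies to it.

The limit returns transversally to the interior of the segment in Proposition 3. By $C^1$ convergence, the trajectories of $G_N$ also leave and return transversally, and their first return times $\tau_N$ to that segment tend to $\tau$. For large $N$, uniform convergence gives strict inequalities in (15) at time $\tau_N$, along with

$$\|\pi(\tau_N)-F(\pi(0))\|_\infty<\eta.$$

Lemma 5 gives the strict bounds on $\xi_i$ and $E$ in (19).

It remains to control $\Delta$. The times at which pool $k$ does not lead form a relatively open subset of $[0,\tau]$. By property 3 of Proposition 3, this set contains a compact set whose complement in $[0,\tau]$ has measure less than $T/(2a)$. Lemma 5 therefore gives $\int_0^{\tau_N}\chi_k\,dt<T/(2a)$ for every $k$ and all large $N$. Now (18) yields

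$$\Delta(\tau_N)\le e^{-\tau_N+T/2}\Delta(0)<1/N.$$

So the first return lies in the relative interior of $K_N$. This contradicts the choice of initial states and proves the claim.

For property 3, fix $z\in[0,1]^d$. Give all neurons within each pool the same rate, and set

$$u=u_0,\qquad v=v_0,\qquad Z=Z_0,\qquad X_{2d+i}=\beta Z_0\operatorname{enc}(z_i).$$

Set every other pool to zero, except for one holding pool. No score depends on this pool, so $E$ is an affine function of its activity with slope $-aN^3$. Choose the activity that makes $E=0$. By (16), this activity is

$$1-Z_0-\sum_{i=1}^dX_{2d+i}+O(1/N).$$

It lies in $(0,1)$ for large $N$, because $Z_0(1+dh)<1$. The resulting state $\iota(z)$ belongs to $K_N$, depends continuously on $z$, and satisfies $\pi(\iota(z))=z$.

Finally, $\max_i|\theta_i-1|<\eta$ for large $N$. ∎

# 5 Dynamic Attractors under Nearly Uniform Input

By a *dynamic attractor* we mean a nonempty compact invariant set that contains no fixed point and attracts a neighborhood of itself in the nonnegative orthant. We do not require it to have a dense orbit.

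In the setting of Definition 1, suppose that $K'\subset K$ is nonempty and compact, with $\mathcal P(K')\subset\operatorname{int}K'$. The trajectories through $\bigcap_{j\ge0}\mathcal P^j(K')$ then form a dynamic attractor. Indeed, every point of this set flows transversally into $\operatorname{int}K'$, and so does every nearby point.

**Corollary 2.** *Fix legal $\varepsilon,\delta$, an integer $k\ge2$, and $\eta>0$. Each of the following occurs in some DAG of depth two, for a nonempty open set of inputs with $\max_i|\theta_i-1|<\eta$.*

1. *The hCTLN has at least $k$ disjoint dynamic attractors.*
2. *The hCTLN has a dynamic attractor whose return map has the circle map $z\mapsto z^k$ as a continuous factor. In particular, this return map has topological entropy at least $\log k$.*

*In both cases, the stable fixed points are exactly the points $\theta_ie_i$ for which $i$ is a sink.*

*Proof.* We may decrease $\eta$ as needed.

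For statement 1, choose disjoint intervals $[z_j-\eta,z_j+\eta]\subset(0,1)$ for $1\le j\le k$. Let $F$ be a continuous self-map of $[0,1]$ that equals $z_j$ on the $j$th interval. Apply Theorem 2. The preimages of these intervals in $K$ are nonempty and disjoint, and $\mathcal P$ maps each into its own interior. They give $k$ disjoint dynamic attractors.

For statement 2, identify $[0,1]^2$ affinely with $[-2,2]^2\subset\mathbb C$. Apply Theorem 2 to

$$F(z)=\frac{z^k}{\max(|z|,1/2)^k},$$

with Euclidean error less than $1/4$. The set $K'=\{x\in K:|\pi x|\ge1/2\}$ is mapped into its interior. On $K'$, the circle-valued function $\alpha(x)=\arg(\pi x)$ satisfies $\alpha\circ\mathcal P=k\alpha+e$, where $e$ is continuous and real-valued. Define

$$H=\alpha+\sum_{j\ge0}k^{-j-1}\,e\circ\mathcal P^j.$$

Then $H$ is continuous and $H\circ\mathcal P=kH$. The restriction of $H\circ\iota$ to the unit circle has degree one, so $H$ is onto. Hence $H$ maps each of the nested compact sets $\mathcal P^j(K')$ onto the circle, and it maps their intersection onto the circle as well.

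These conclusions persist under small changes of input, so we may restrict to an open set of generic inputs. For small $\eta$, every ratio $\theta_j/\theta_i$ lies strictly between $1-\varepsilon$ and $1+\delta$. The condition in Proposition 2 then says exactly that $i$ is a sink. ∎

# 6 Conclusions and Open Questions

We asked whether an acyclic circuit still reaches a decision when its inputs differ. At depth one it always comes to rest, and for generic input its attractors can be read from pairwise comparisons of the inputs. The program of [1], in which bias is measured by the basins of a known list of attractors, therefore extends to heterogeneous input in this class. The class includes the circuit used there to model the decoy effect.

At depth two, the stable fixed points no longer account for all outcomes. A network can keep one stable fixed point for each sink while an open set of initial conditions approximately iterates a prescribed map forever. Neither acyclicity nor a size-independent bound on the heterogeneity prevents this.

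### Open Questions

**Question 1:** How little heterogeneity can produce a dynamic attractor in a DAG with $n$ neurons?

For a fixed map and simulation error, our construction has $n=\Theta(N^3)$ neurons and inputs within $O(n^{-1/3})$ of uniform. We have not tried to optimize this exponent.

**Question 2:** For fixed $\varepsilon$ and $\delta$, which individual DAGs converge under every input?

Corollary 1 settles this when the parameters are allowed to vary. For fixed parameters, Theorems 1 and 2 identify the largest depth that guarantees convergence, but particular deeper graphs may still converge.

**Question 3:** How large can the basins of the dynamic attractors be?

Our trapping regions are local. We do not know whether their basins can occupy most of the state space or contain the balanced state, which are two of the measures of bias proposed in [1].
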